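# Statistical Query Limits of Multi-Differential Fairness Auditors for Gaussian Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The auditor **mdfa** of Gitiaux and Rangwala looks for the sub-population of mass at least $\alpha$ that a classifier treats most unequally, and reduces this search to agnostic learning. We determine how far that reduction can be improved for halfspace sub-populations, $n$ standard Gaussian features and balanced data. Agnostic learning at the required accuracy costs $n^{\Theta(1/(\alpha\epsilon)^2)}$ in the statistical query model, where $\epsilon$ is the error allowed on the log-ratio of outcomes. We show that for small $\alpha,\epsilon$ and large $n$ the optimal exponent for auditing in this model is only $k=\Theta(\ln(1/\alpha)/\epsilon^2)$, provided ratios are capped at $\mathrm{poly}(1/\alpha)$ and the reported group may have mass $(1-\epsilon)\alpha$. Our auditor returns a halfspace, uses $n^{O(k)}$ random samples, and runs in time $n^{O(k)}2^{O(k^8)}$. Two constructions delimit this gain. For intersections of two halfspaces, the exponent $1/(\alpha\epsilon)^2$ is necessary for statistical query auditors. For a halfspace violation of level $\delta\ge1$, the convex certificate step of **mdfa** with a polynomial kernel needs degree $\Theta((\alpha\delta)^{-2}+\alpha^{-2/3})$ in the worst case to register any signal.

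## 1 Introduction

A classifier can look fair on average and still treat a small group very badly. Gitiaux and Rangwala [2019] describe such a group by two numbers: its mass $\alpha$, and the log-ratio $\delta$ between the outcome rates of members with different sensitive attributes. Their reduction to agnostic learning merges the two into
$$\gamma=\alpha\left(\frac{e^\delta}{1+e^\delta}-\frac12\right).$$
A small group with a severe violation is then as expensive to detect as a large group with a faint one.

This matters even for Gaussian features, which their synthetic experiment uses. Learning halfspaces to accuracy $\gamma$ costs $n^{\Theta(1/\gamma^2)}$ in the statistical query (SQ) model, which is exponential in $1/\alpha$. We ask whether size and severity really have the same price.

For standard Gaussian features and balanced data, our contributions are the following.

- **A lower bound.** For small $\alpha,\epsilon$ and large $n$, SQ auditors need exponent $\Omega(\ln(1/\alpha)/\epsilon^2)$ to detect a violation of level $\epsilon$ on a halfspace. On an intersection of two halfspaces they need $\Omega(1/\gamma^2)$ (Theorem 3.1).
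- **A matching auditor.** The halfspace exponent is attained by an algorithm that finds a nearly worst-treated halfspace, with slack $1-\epsilon$ in mass and ratios capped at $\mathrm{poly}(1/\alpha)$. For fixed $\epsilon$ it runs in quasi-polynomial time (Theorem 3.5).
- **The limit of the convex approach.** For $\delta\ge1$, we determine up to constants the polynomial degree at which the certificate step of **mdfa** stops being blind. It is polynomial in $1/\alpha$ even when $\delta=\infty$ (Theorem 4.1).

**Related Work.** Kearns et al. [2018] relate subgroup auditing to agnostic learning. Hsu et al. [2024] and Huang and Juba [2026] study Gaussian halfspace subgroups under a size-weighted criterion like $\gamma$, and prove cryptographic hardness. For agnostic learning of Gaussian halfspaces, the bound $n^{O(1/\gamma^2)}$ follows from Kalai et al. [2008] and Diakonikolas et al. [2010], and is SQ-optimal [Diakonikolas et al., 2021]. An approximation scheme for the total error of general halfspaces appears in [arXiv:2612.46328]. It does not control the ratio on a small group, since the total error in an audit can be close to $1/2$.

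The closest work is the reliable learner of Diakonikolas, Ren and Zarifis [2024]. It assumes that one label never occurs on the target halfspace. For bias $\alpha$ and additive error $\eta\le\alpha$, it runs in time $n^{O(\log(1/\alpha))}\min\{2^{\log(1/\eta)^{O(\log(1/\alpha))}},2^{\mathrm{poly}(1/\eta)}\}$, and it comes with an SQ lower bound $n^{\Omega(\log(1/\alpha))}$. We assume nothing about the outcomes, find the joint dependence of the exponent on $\alpha$ and $\epsilon$, and have a dimension-free factor that is quasi-polynomial in $1/\alpha$.

Several of our tools are borrowed.

- Random walks over directions, guided by slabs, come from that paper and from Diakonikolas et al. [2022].
- Multiplicative sandwiching polynomials are developed by Diakonikolas et al. [2026]. We derive the version we need from classical inequalities.
- Bounded moment-matching surrogates come from Trevisan et al. [2009], and gradients of smoothed functions from query learning [Diakonikolas et al., 2024].
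- Extrapolation in the noise parameter follows Eskenazis and Ivanisvili [2020].
- Hidden-direction lower bounds follow Diakonikolas et al. [2017].
- Section 4 is related to one-sided approximation [Kanade and Thaler, 2014].

## 2 Multi-Differential Fairness with Gaussian Features

**Preliminary.** The auditor observes independent triples $(x,S,Y)$, with features $x\in\mathbb R^n$, $n\ge2$, a sensitive attribute $S\in\{\pm1\}$ and an outcome $Y\in\{\pm1\}$. The outcome may depend on unobserved features, so it need not be a function of $(x,S)$. For a *cell* $c=(s,y)$ and a group $G\subseteq\mathbb R^n$, let
$$P_c(G)=\Pr[x\in G,\,S=s,\,Y=y]=\mathbb E[p_c(x)1_G(x)],\qquad 0\le p_c\le1 .$$
We write $X$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. The norms $\|\cdot\|_1,\|\cdot\|_2$ of functions are Gaussian norms. The letter $C$ denotes a sufficiently large absolute constant. Running times count real arithmetic operations and random draws.

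**Assumptions.** Throughout, $x\sim N(0,I_n)$. Except in Theorem 3.4, the data is *balanced*: $S$ is uniform and independent of $x$.

### 2.1 Worst-Case Violations

**Definition 2.1.** A group $G$ is *$\alpha$-strong* if $\Pr[x\in G,Y=y]\ge\alpha$ for both $y$. Its *violation* is
$$\delta(G)=\max_{s,y}\ln\frac{\Pr[Y=y\mid S=s,G]}{\Pr[Y=y\mid S=-s,G]}=\max_{s,y}\ln\frac{P_{s,y}(G)}{P_{-s,y}(G)} .$$
The *worst-case violation* $\delta_m$ is the supremum of $\delta(H)$ over $\alpha$-strong halfspaces $H=\{v\cdot x\ge t\}$, $\|v\|=1$.

These are the notions of Gitiaux and Rangwala. The second equality uses balance.

### 2.2 Statistical Queries

An SQ algorithm of tolerance $\tau$ submits functions $\psi(x,S,Y)\in[-1,1]$ and receives $\mathbb E\psi$ up to an adversarial error $\tau$. Simulating such a query takes about $\tau^{-2}$ samples.

## 3 Fairness Diagnostics: The Optimal Exponent

### 3.1 Lower Bounds

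Let $D_0$ be the distribution in which $x,S,Y$ are independent and $S,Y$ are uniform. Every group has violation zero under $D_0$. A *band* is a set $\{a\le v\cdot x\le b\}$, which is an intersection of two halfspaces.

**Theorem 3.1.** *Let $0<\alpha\le1/20$ and $0<\epsilon\le1/100$. There are integers*

*(i) $k=\Theta(\ln(1/\alpha)/\epsilon^2)$ for halfspaces, and*

*(ii) $k=\Theta(1/(\alpha\epsilon)^2)$ for bands,*

*with the following property for all $n\ge Ck^3$. No SQ algorithm with at most $e^{\sqrt n/8}$ queries of tolerance $2n^{-k/8}$ distinguishes, with probability $2/3$, between $D_0$ and the balanced distributions that have an $\alpha$-strong group of that type with violation at least $\epsilon$.*

An auditor that returns an $(\alpha/2)$-strong group with violation at least $\epsilon/2$ solves this testing problem with four more queries of tolerance $\Theta(\alpha\epsilon)$. The bound therefore applies to search as well. Since $\gamma=\Theta(\alpha\epsilon)$ here, part (ii) says that the exponent $1/\gamma^2$ cannot be improved for bands. For halfspaces, we now show that part (i) is the truth.

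### 3.2 Flat Directions

Low-degree polynomials approximate a threshold with an error proportional to its own mass.

**Lemma 3.2.** *For every $k\ge20$ and $b\in\mathbb R$, there are polynomials $f_-\le1_{[b,\infty)}\le f_+$ of degree at most $k$ with*
$$\mathbb E[f_+(X)-f_-(X)]\le Ck^{-1/2}\left(\varphi(b)+e^{-k/20}\right).$$

Let $p:\mathbb R^{n-1}\to[0,1]$ have Gaussian mean $m$. Call a unit vector $u$ *flat for $p$* if every univariate polynomial $f$ of degree at most $k$ satisfies
$$\big|\mathbb E[(p(z)-m)f(u\cdot z)]\big|\le(m/k+e^{-k})\|f\|_1,\qquad z\sim N(0,I_{n-1}).$$
By Lemma 3.2, the mass that $p$ gives to a halfspace with a flat normal is nearly $m$ times its Gaussian mass. The next lemma handles all other directions.

**Lemma 3.3.** *Let $k\ge C$ and $\kappa=1/(400k^3)$. There is a randomized procedure that makes at most $n^k$ non-adaptive queries $\mathbb E[p\psi]$, $|\psi|\le1$, of tolerance $n^{-O(k)}$, runs in time $n^{O(k)}$, and outputs a unit vector $\xi$. For every $u$ that is not flat for $p$, and all valid answers,*
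$$\Pr[\xi\cdot u\ge\kappa]\ge e^{-13k}.$$

The correlation $\kappa$ is inverse polynomial in $k$, although the signal may be exponentially small in $k$. This is what makes the auditor quasi-polynomial. The procedure builds a bounded function with the low-degree moments of $p$, smooths it, and returns its gradient direction at a random point.

### 3.3 The Auditor

Partition $\mathbb R$ into $J=\lceil e^k\rceil$ intervals of equal Gaussian mass, called *slabs*. Given a unit vector $w$, a cell $c$ and a slab $I$, define
$$p_{c,I}(z)=\mathbb E[p_c(Xw+z)\mid X\in I],\qquad z\in w^\perp .$$
A query to $p_{c,I}$ is one statistical query with tolerance smaller by a factor $J$.

**Algorithm 1** (one run; all draws are uniform).

1. Add to the list a halfspace with a random normal and a random threshold in $[-\sqrt{2k},\sqrt{2k}]$. Draw $w\in\{\pm e_1\}$.
2. Repeat $T+1$ times, where $T=\lceil4k/\kappa^2\rceil$:
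   - Draw $\theta'\in[0,\pi/2]$, $t'\in[-\sqrt{2k},\sqrt{2k}]$ and a unit vector $u'\perp w$. Add $\{(w\cos\theta'+u'\sin\theta')\cdot x\ge t'\}$ to the list.
   - Draw a cell $c$ and a slab $I$. Apply Lemma 3.3 to $p_{c,I}$ to obtain $\xi\perp w$.
   - Draw $\omega\in[0,\pi/2]$ and replace $w$ by $w\cos\omega+\xi\sin\omega$.

**Theorem 3.4.** *Let $\beta,\epsilon\in(0,1/2]$ and $k=\lceil C\ln(1/\beta)/\epsilon^2\rceil$. The data need not be balanced. For each fixed halfspace $H$, with probability at least $0.95$, the list produced by $2^{O(k^8)}$ runs of Algorithm 1 contains a halfspace $H'$ with*
$$|P_c(H')-P_c(H)|\le\epsilon\,(P_c(H)+\beta)\quad\text{for all four cells }c.\tag{1}$$
*The total time is $n^{O(k)}2^{O(k^8)}$. The algorithm needs only statistical queries of tolerance $n^{-O(k)}$, or alternatively $n^{O(k)}$ samples.*

Relative errors on cells become additive errors on $\delta$. Selecting the best member of the list gives the auditor.

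**Theorem 3.5.** *Let $\alpha,\epsilon\in(0,1/2]$, let $\Delta\ge0$ be a cap, and put $k=(\ln(1/\alpha)+\Delta)/\epsilon^2$. Suppose the data is balanced and an $\alpha$-strong halfspace exists. There is an algorithm that, with probability at least $0.9$, returns a $(1-\epsilon)\alpha$-strong halfspace $\hat H$ with*
$$\delta(\hat H)\ge\min(\delta_m,\Delta)-\epsilon .$$
*It runs in time $n^{O(k)}2^{O(k^8)}$, and uses either $n^{O(k)}$ samples or statistical queries of tolerance $n^{-O(k)}$.*

When $\epsilon\le\Delta=O(\ln(1/\alpha))$, this exponent matches Theorem 3.1(i) up to a constant factor.

## 4 Case Study: The Convex Certificate Step

The certificate step of **mdfa** predicts $SY$ from $x$ by minimizing a regularized convex loss, and reports the group $\{h>0\}$. With a polynomial kernel of degree $k$ and unlimited balanced data, it computes
$$h_k=\arg\min_{\deg h\le k}\ \mathbb E\,l(SY\,h(x))+\lambda\|h\|^2 .$$
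Here $\lambda>0$ and $\|\cdot\|$ is any Hilbert norm on these polynomials. The loss $l$ is convex, Lipschitz and differentiable at $0$, with $l'(0)<0$. Hinge and logistic losses qualify. Under $D_0$ the solution is $h_k=0$.

**Theorem 4.1.** *Let $0<\alpha\le1/120$, $1\le\delta\le\infty$, and $K=(\alpha\delta)^{-2}+\alpha^{-2/3}$. Consider the balanced distributions that have an $\alpha$-strong halfspace with violation at least $\delta$.*

*(i) If $1\le k\le K/C$, then $h_k=0$ for one of these distributions.*

*(ii) If $k\ge CK$, then $h_k\ne0$ for all of them.*

For a threefold disparity, this step therefore needs degree $\Theta(\alpha^{-2})$, whereas Theorem 3.5 has exponent $O(\ln(1/\alpha))$. Greater severity lowers the degree until $\delta\approx\alpha^{-2/3}$, long after $\gamma$ has saturated. The theorem concerns the unweighted certificate step. It makes no claim about the later reweighted iterations of **mdfa** or about other kernels.

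## 5 Conclusion

For Gaussian halfspaces, a group's size enters the optimal SQ exponent logarithmically, while the precision on its violation enters quadratically. Merging both into $\gamma$ loses exponentially for one halfspace, but the exponent $1/\gamma^2$ is unavoidable for two.

We leave open (i) whether the factor $2^{O(k^8)}$ can be removed, (ii) whether the dependence on $\Delta$ is needed beyond $\ln(1/\alpha)$, and (iii) which non-Gaussian feature distributions allow a similar gain.

## 6 Appendix

Let $\mathrm{He}_i$ be the orthonormal Hermite polynomials and $\Pi_k$ the orthogonal projection onto polynomials of degree at most $k$. Let $U_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}Z)$, with $Z$ standard Gaussian. This operator is self-adjoint and multiplies the degree-$i$ component by $\rho^i$. We use three standard facts.

- **(F1)** If $\deg f\le k$, then $\|f\|_2\le3^k\|f\|_1$ (hypercontractivity; see [O'Donnell, 2014]).
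- **(F2)** If $\deg f\le d$ and $|f|\le1$ on $[-1,1]$, then $|f(z)|\le T_d(|z|)\le(2|z|)^d$ for real $|z|\ge1$, and $|f(z)|\le e^{d|z|}$ for complex $z$. Here $T_d$ is the Chebyshev polynomial (Chebyshev and Bernstein–Walsh inequalities).
- **(F3)** Moving the unit normal and the threshold of a halfspace by $\eta$ changes it on a set of Gaussian mass $O(\eta)$.

### Theorem 3.1

**A function with vanishing moments.** Let $M=4\sqrt k$ and $g_0(x)=\sin(M(x-t))$ for some $t$. The $i$th Hermite coefficient of $e^{\sqrt{-1}Mx}$ has modulus $e^{-M^2/2}M^i/\sqrt{i!}$. Hence
$$\|\Pi_kg_0\|_2^2\le e^{-M^2}\sum_{i\le k}\frac{M^{2i}}{i!}\le e^{-16k}(16e)^k\le e^{-12k}.$$
By (F1), $|\mathbb E[g_0f]|\le e^{-4k}\|f\|_1$ whenever $\deg f\le k$. The Hahn–Banach theorem gives a function $r$ with $|r|\le e^{-4k}$ and $\Pi_kr=\Pi_kg_0$. Put $g=(g_0-r)/2$. Then $|g|\le1$ and $\Pi_kg=0$.

For a unit vector $v$, let $D_v$ be the balanced distribution with
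$$\Pr[Y=1\mid x,S]=\tfrac12\big(1+S\,g(v\cdot x)\big).$$
Let $G=\{v\cdot x\in A\}$ and $\bar g=\mathbb E[g(X)\mid X\in A]$. Then $G$ is $(\Pr[G]/2)$-strong, and
$$\delta(G)\ge\left|\ln\frac{1+\bar g}{1-\bar g}\right|\ge2\bar g\ge\mathbb E[g_0(X)\mid X\in A]-e^{-4k}.\tag{2}$$

**Halfspaces.** Choose $t$ with $\Phi(-t)=2\alpha$, so that $t\ge1$ and $t^2=\Theta(\ln(1/\alpha))$. Take $A=[t,\infty)$ and $k=\lfloor t^2/(100\epsilon^2)\rfloor$. Then $M\ge2t$.

The function $\chi(x)=e^{-tx-x^2/2}$ is convex on $[0,\infty)$, with $\int_0^\infty\chi''=t$. Integrating by parts twice,
$$\mathbb E[g_01_A]=\varphi(t)\int_0^\infty\sin(Mx)\chi(x)\,dx\ge\varphi(t)\left(\frac1M-\frac t{M^2}\right)\ge\frac{\varphi(t)}{2M}.$$
Since $\varphi(t)\ge t\Phi(-t)$, inequality (2) gives
$$\delta(G)\ge\frac t{8\sqrt k}-e^{-4k}\ge\frac t{10\sqrt k}\ge\epsilon .$$

**Bands.** Take $t=0$ and $k=\lfloor(100\alpha\epsilon)^{-2}\rfloor$, so that $M\ge1/\alpha$. Choose $b\in[10\alpha,17\alpha]$ with $\cos(Mb)=-1$, and let $A=[0,b]$. Then $2\alpha\le\Pr[G]\le7\alpha$. One integration by parts gives $\mathbb E[g_01_A]\ge2\varphi(b)/M\ge0.48/M$. By (2),
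$$\delta(G)\ge\frac1{60\alpha\sqrt k}-e^{-4k}\ge\frac1{100\alpha\sqrt k}\ge\epsilon .$$

**Indistinguishability.** Two random unit vectors have $|v\cdot v'|>n^{-1/4}$ with probability at most $2e^{-\sqrt n/2}$. So there is a set $V$ of $\lfloor e^{\sqrt n/4}\rfloor$ unit vectors whose pairwise inner products are at most $n^{-1/4}$ in absolute value. Write $g_v=g(v\cdot x)$ and $\tau=2n^{-k/8}$. Since $\Pi_kg=0$, distinct $v,v'\in V$ satisfy $|\mathbb E[g_vg_{v'}]|\le n^{-k/4}=\tau^2/4$.

For a query $\psi$ we have $\mathbb E_{D_v}\psi-\mathbb E_{D_0}\psi=\mathbb E[\tilde\psi g_v]$, where $\tilde\psi(x)=\frac14\sum_{s,y}sy\,\psi(x,s,y)\in[-1,1]$. Suppose this difference exceeds $\tau$ in absolute value for $j$ vectors $v$. Summing with the appropriate signs,
$$j\tau\le\Big\|\sum\pm g_v\Big\|_2\le\sqrt{j+j^2\tau^2/4},$$
so $j\le2/\tau^2\le n^{k/4}$.

Now answer every query by its value under $D_0$. For each setting of the algorithm's coins, these answers are valid for all but $e^{\sqrt n/8}n^{k/4}$ of the distributions $D_v$. This number is at most $|V|/10$ when $n\ge Ck^3$. The acceptance probabilities under $D_0$ and under a random $D_v$ thus differ by at most $1/10$. ∎

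### Lemma 3.2

We use the Chebyshev–Markov–Stieltjes construction [Freud, 1971, §I.5]. For every $d\ge1$ and every $b$, it gives polynomials $f_-\le1_{[b,\infty)}\le f_+$ of degree at most $2d+2$ with
$$\mathbb E[f_+-f_-]\le\Big(\sum_{i\le d}\mathrm{He}_i(b)^2\Big)^{-1}.$$
It uses the quadrature with $d+1$ nodes, one of which is $b$. If $\mathrm{He}_d(b)=0$, it uses $d+2$ nodes.

Let $j=\lfloor k/10\rfloor$, $d=4j$ and $\rho=1-1/j$. Suppose first that $b^2\le j$. Mehler's formula states that
$$\mathcal M(\rho):=\sum_i\rho^i\mathrm{He}_i(b)^2=(1-\rho^2)^{-1/2}e^{\rho b^2/(1+\rho)}.$$
It gives $\mathcal M(\rho)\ge\sqrt{j/2}\,e^{(b^2-1)/2}$ and $\mathcal M(\sqrt\rho)\le\sqrt j\,e^{b^2/2}$. The terms of $\mathcal M(\rho)$ with $i>4j$ sum to at most $\rho^{2j}\mathcal M(\sqrt\rho)\le e^{-2}\sqrt j\,e^{b^2/2}$. Therefore $\sum_{i\le d}\mathrm{He}_i(b)^2\ge\sqrt j\,e^{b^2/2}/4$, and the gap is at most $4e^{-b^2/2}/\sqrt j$.

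If $b>\sqrt j$, use $f_-=0$ and the upper polynomial for the threshold $\sqrt j$. If $b<-\sqrt j$, use $f_+=1$ and the lower polynomial for $-\sqrt j$. In both cases the gap is at most $\Phi(-\sqrt j)+4e^{-j/2}/\sqrt j\le5e^{-j/2}/\sqrt j$. ∎

### Lemma 3.3

**A bounded surrogate.** Put $\tau=e^{-4k}$. We construct an explicit function $\tilde p$, with values in $[0,1]$, such that $\|\Pi_k(p-\tilde p)\|_2\le\tau$.

There are at most $n^k$ Hermite coefficients of degree at most $k$. Clipping a normalized Hermite polynomial at height $B$ changes it by at most $1/B$ in $L^1$. So queries of tolerance $n^{-O(k)}$ determine $\Pi_kp$ to within $\tau/8$ in $L^2$.

Start from $\tilde p=0$. Estimate $\Pi_k\tilde p$ by Monte Carlo, obtaining a polynomial $Q$ with $\|Q-\Pi_k(p-\tilde p)\|_2\le\tau/4$. If $\|Q\|_2\le3\tau/4$, stop. Otherwise replace $\tilde p$ by $\tilde p+Q$, clipped to $[0,1]$, and repeat. Each replacement lowers $\|p-\tilde p\|_2^2$ by at least
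$$\|\Pi_k(p-\tilde p)\|_2^2-\|Q-\Pi_k(p-\tilde p)\|_2^2\ge3\tau^2/16 .$$
Hence $6/\tau^2$ rounds suffice. The construction takes time $n^{O(k)}$ and succeeds with probability at least $1/2$.

**The output.** Let $\rho=1/\cosh(1/k)$ and $g=U_\rho\tilde p$. Then
$$\nabla g(z)=\frac{1}{\sinh(1/k)}\,\mathbb E\big[\tilde p(\rho z+\sqrt{1-\rho^2}Z)\,Z\big].$$
Put $\eta=e^{-12k}$. Draw a Gaussian $z$ and estimate $\nabla g(z)$ by Monte Carlo to within $\eta/2$, with success probability at least $1/2$. Normalize the estimate and output it with a random sign. (If the estimate is zero, output any unit vector.)

For a unit vector $u$, define
$$B_u=\{z:|u\cdot\nabla g(z)|>\kappa\|\nabla g(z)\|+\eta\}.$$
If $z\in B_u$, an accurate estimate $\hat g$ is nonzero and satisfies $|u\cdot\hat g|\ge\kappa\|\hat g\|$. So if $\Pr[B_u]>\eta$, the output has $\xi\cdot u\ge\kappa$ with probability at least $\eta/8\ge e^{-13k}$. It remains to show that $\Pr[B_u]\le\eta$ forces $u$ to be flat.

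**The marginal along $u$ is nearly constant.** For any random variable $A\in[0,1]$, unit vector $e$ and $R\ge0$,
$$\mathbb E[A\,(e\cdot Z)]\le R\,\mathbb EA+\mathbb E(X-R)_+\le R\,\mathbb EA+e^{-R^2/2}.$$
Taking $R=0$ and $R=5\sqrt k$ gives
$$\|\nabla g\|\le k,\qquad\|\nabla g\|\le5k^{3/2}g+ke^{-12.5k}.$$
Consequently $|u\cdot\nabla g|\le ag+2\eta+k1_{B_u}$, where $a=5k^{3/2}\kappa$.

Let $\bar g(x)=\mathbb E[g(z)\mid u\cdot z=x]$, and let $\tilde m=\mathbb E\tilde p=\mathbb E\bar g(X)$. Averaging the last inequality gives $|\bar g'|\le a\bar g+\zeta$, where $\zeta\ge0$ and $\mathbb E\zeta(X)\le2k\eta$.

Put $L=4\sqrt k$. Then $2La=1/(10k)$, $\Pr[|X|>L]\le e^{-8k}$, and
$$\int_{-L}^L\zeta\le2k\eta/\varphi(L)\le6ke^{-4k}.$$
Let $\Omega$ be the oscillation of $\bar g$ on $[-L,L]$. The minimum of $\bar g$ there is at most $2\tilde m$, so $\Omega\le(2\tilde m+\Omega)/(10k)+6ke^{-4k}$. Solving for $\Omega$ and adding the tail probability,
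$$|\bar g(x)-\tilde m|\le\frac{\tilde m}{4k}+8ke^{-4k}\qquad(|x|\le L).\tag{3}$$

**Undoing the smoothing.** Let $\deg f\le k$, and let $F$ be the polynomial with $U_\rho F=f$. For any $|\psi|\le1$, the map $r\mapsto\mathbb E[\psi\,U_rf]$ is a polynomial of degree at most $k$, bounded by $\|f\|_1$ on $[-1,1]$. Its value at $r=1/\rho$ is $\mathbb E[\psi F]$. By (F2),
$$\|F\|_1\le T_k(\cosh(1/k))\|f\|_1=\cosh(1)\|f\|_1\le2\|f\|_1 .$$
Self-adjointness gives $\mathbb E[(\tilde p-\tilde m)f(u\cdot z)]=\mathbb E[(\bar g-\tilde m)F]$. We bound this using (3) on $[-L,L]$, and Cauchy–Schwarz with (F1) outside. Its absolute value is at most
$$2\|f\|_1\left(\frac{\tilde m}{4k}+8ke^{-4k}+3^ke^{-4k}\right).$$
Finally, $|\tilde m-m|\le\tau$, and replacing $\tilde p-\tilde m$ by $p-m$ changes the expectation by at most $\tau\|f\|_2\le3^ke^{-4k}\|f\|_1$. For $k\ge C$ the total is at most $(m/k+e^{-k})\|f\|_1$. So $u$ is flat. ∎

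### Theorem 3.4

Let $H=\{v\cdot x\ge t\}$. By the choice of $k$, additive errors $O(e^{-k})$ total at most $\epsilon\beta/10$. We may therefore assume $|t|\le\sqrt{2k}$. We show that one run succeeds with probability $2^{-O(k^8)}$, whatever valid answers it receives.

If $n-1<40k/\kappa^2=O(k^7)$, the halfspace drawn in step 1 has parameters within $e^{-k}$ of $(v,t)$ with probability $2^{-O(k^8)}$, and (F3) gives (1). From now on assume $n-1\ge40k/\kappa^2$.

With probability at least $1/2$, the initial $w$ has $v\cdot w\ge0$. For such a $w$, write $v=w\cos\theta+u\sin\theta$ with $\theta\in[0,\pi/2]$ and a unit vector $u\perp w$. Call $w$ *ready* if $\sin\theta\le e^{-k}$, or if $u$ is flat for all $4J$ functions $p_{c,I}$.

**If $w$ is not ready, the walk can advance.** With probability at least $e^{-13k}/(4J)$ we get $\xi\cdot u\ge\kappa$. The projection of $v$ onto the span of $w$ and $\xi$ then points in a direction $w\cos\omega^*+\xi\sin\omega^*$ with $\omega^*\in[0,\pi/2]$. Its distance from $v$ is at most $\sqrt{1-\kappa^2}\sin\theta$.

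With probability $\Omega(e^{-2k})$ we draw $|\omega-\omega^*|\le e^{-2k}$. The new $w$ still has $v\cdot w\ge0$, and its angle to $v$ has sine at most
$$\sqrt{1-\kappa^2}\sin\theta+e^{-2k}\le(1-\kappa^2/4)\sin\theta .$$
Since $(1-\kappa^2/4)^T\le e^{-k}$, the run reaches a ready $w$ with probability $e^{-O(kT)}=2^{-O(k^8)}$.

**If $w$ is ready, the candidate can succeed.** With probability $e^{-O(k)}$ we draw $|\theta'-\theta|\le e^{-k}$ and $|t'-t|\le e^{-k}$. If $\sin\theta\le e^{-k}$, then (F3) gives (1). Otherwise $u$ is flat for every $p_{c,I}$.

We claim that the random $u'$ is also flat for all of them, with probability at least $1/2$. Fix $(c,I)$, and imagine running Lemma 3.3 with exact answers, independently of $u'$. The spherical cap bound gives
$$e^{-13k}\Pr[u'\text{ is not flat}]\le\Pr[\xi\cdot u'\ge\kappa]\le e^{-(n-1)\kappa^2/2}\le e^{-20k}.$$
A union bound over the $4J$ pairs proves the claim.

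It remains to compare the halfspaces $H_e=\{(w\cos\theta+e\sin\theta)\cdot x\ge t\}$ for $e\in\{u,u'\}$. For every $b$,
$$\varphi(b)\le\big(1+\sqrt{2\ln(1/\beta)}\big)\big(\Phi(-b)+\beta\big).$$
Indeed, $\varphi(b)\le(1+b_+)\Phi(-b)$ always, and $\varphi(b)\le\beta$ once $b\ge\sqrt{2\ln(1/\beta)}$. So the gap $\Gamma$ in Lemma 3.2 is at most $(\epsilon/20)(\Phi(-b)+\beta)$. Also $\|f_\pm\|_1\le\Phi(-b)+\Gamma$. Applying flatness to $f_+$ and $f_-$, with $m_{c,I}=\mathbb Ep_{c,I}$, gives
$$\big|\mathbb E[p_{c,I}(z)1\{e\cdot z\ge b\}]-m_{c,I}\Phi(-b)\big|\le\frac\epsilon{10}\big(m_{c,I}\Phi(-b)+\beta\big).\tag{4}$$

On the hyperplane $w\cdot x=a$, the set $H_e$ is $\{e\cdot z\ge b(a)\}$, where $b(a)=(t-a\cos\theta)/\sin\theta$. Within each slab $I$, replace $b(a)$ by its value $b_I$ at one fixed point of $I$. The function $\Phi(-b(a))$ is monotone with values in $[0,1]$, so this changes $H_e$ on a set of mass at most $1/J$. Averaging (4) over slabs,
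$$|P_c(H_e)-A_c|\le\frac\epsilon{10}(A_c+\beta)+e^{-k},\qquad A_c=\frac1J\sum_Im_{c,I}\Phi(-b_I).$$
The number $A_c$ does not depend on $e$, and $H_u=H$. Hence
$$|P_c(H_{u'})-P_c(H)|\le\frac\epsilon4\big(P_c(H)+\beta\big)+O(e^{-k}).$$
By (F3), the candidate differs from $H_{u'}$ on mass $O(e^{-k})$, so it satisfies (1).

**Resources.** Repeating the run $2^{O(k^8)}$ times gives success probability $0.99$. Each run takes time $n^{O(k)}$.

To use samples, draw $T+1$ independent batches, and let every run answer its round-$j$ queries from batch $j$. Those queries depend only on internal coins and earlier batches. By Hoeffding's inequality and a union bound, batches of size $n^{O(k)}$ make all answers valid with probability $0.99$. On that event the execution coincides with one against the valid oracle that returns the empirical mean when it is within tolerance, and the true mean otherwise. ∎

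### Theorem 3.5

Put $\epsilon'=\epsilon/20$ and $\beta=\alpha e^{-\Delta}/2$. Choose an $\alpha$-strong halfspace $H$ for which $d=\min(\delta(H),\Delta)$ is at least $\min(\delta_m,\Delta)-\epsilon/2$. Apply Theorem 3.4 with parameters $\beta,\epsilon'$. Using fresh data, estimate all cell masses of all listed halfspaces to within $\epsilon'\beta$.

Discard the halfspaces whose estimated strength is below $(1-\epsilon/2)\alpha$. Every survivor is $(1-\epsilon)\alpha$-strong. Return the survivor that maximizes, over itself and over $(s,y)$, the score
$$\frac{\hat P_{s,y}-\epsilon'\beta}{\hat P_{-s,y}+\epsilon'\beta}.$$
A positive score never exceeds the true ratio.

The halfspace $H'$ from (1) has estimated strength at least $(1-3\epsilon')\alpha$, so it survives. Let $(s,y)$ attain $\delta(H)$, and put $P=P_{s,y}(H)\ge\alpha/2$. Both $P_{-s,y}(H)$ and $\beta$ are at most $e^{-d}P$. By (1), the score of $H'$ is at least
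$$e^d\,\frac{1-4\epsilon'}{1+4\epsilon'}\ge e^{d-\epsilon/2}.$$
The returned halfspace therefore has violation at least $d-\epsilon/2$. ∎

### Theorem 4.1

Let $p(x)$ and $q(x)$ be the probabilities of $Y=1$ given $x$ and $S=1$, respectively $S=-1$. Then $\mathbb E[SY\mid x]=p-q$. The objective is strictly convex, and its derivative at $0$ in direction $h$ is $l'(0)\mathbb E[(p-q)h]$. So $h_k=0$ exactly when $\Pi_k(p-q)=0$. Write $P(G)=\mathbb E[p1_G]$ and $Q(G)=\mathbb E[q1_G]$.

**Part (i): an extrapolation inequality.** Put $b=60\alpha\le1/2$, $r=\delta+2$ and $L=\sqrt k$. The assumption $k\le K/C$ ensures that $b\sqrt k\min(r,k)\le1/36$.

Let $\deg f\le k$. Suppose that $|f|\le e^{x^2}$ on $[-L,0]$ and, if $r<k$, that also $|f|\le e^{r+x^2}$ on $[0,L]$. We claim that $|f(b)|\le4$.

The polynomial $F(z)=f(z)(1-z^2/k)^k$ has degree at most $3k$, and $|F|\le1$ on $[-L,0]$. If $r\ge k$, (F2) gives
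$$|F(b)|\le T_{3k}(1+2b/L)\le\exp\big(6\sqrt{bk^{3/2}}\big)\le e .$$
If $r<k$, then $|F|\le e^r$ on $[-L,L]$. Put $W=r/(3\sqrt k)$, so that $b<W<L$. By (F2), $|F|\le e^{2r}$ on the disc $|z|\le W$. In this disc slit along $[-W,0]$, the circle has harmonic measure $\frac4\pi\arctan\sqrt{b/W}$ at $b$. The maximum principle for $\ln|F|$ gives
$$\ln|F(b)|\le\frac{8r}\pi\sqrt{b/W}\le6\sqrt{br\sqrt k}\le1 .$$
In both cases $|f(b)|\le e/(1-b^2)\le4$.

**Part (i): the distribution.** By the Hahn–Banach and Riesz theorems, there are signed measures $\nu_1$ on $[-L,0]$ and $\nu_2$ on $[0,L]$, with $\nu_2=0$ if $r\ge k$, such that $\nu=\nu_1+\nu_2$ satisfies
$$\int f\,d\nu=f(b)\quad(\deg f\le k),\qquad\int e^{x^2}d|\nu_1|+e^r\!\int e^{x^2}d|\nu_2|\le4 .$$
Let $A$ be the sum of a unit mass at $b$ and the negative part of $\nu$. Let $B$ be the positive part of $\nu$. These measures have the same moments up to degree $k$. Define
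$$p(x)=\frac{A([x_1-b/2,\,x_1+b/2])}{30\,\varphi(x_1)},\qquad q(x)=\frac{B([x_1-b/2,\,x_1+b/2])}{30\,\varphi(x_1)}.$$
Convolution with an interval preserves the equality of moments, so $\Pi_k(p-q)=0$. If $|x_1-a|\le1/4$, then $x_1^2/2\le a^2+1/16$. Hence $p,q\le\sqrt{2\pi}\,e^{1/16}(e^{1/4}+4)/30\le1/2$.

On $H=\{x_1\ge b/2\}$ we have $P(H)\ge b/30=2\alpha$ and $Q(H)\le4e^{-r}b/30$, since $\nu_1$ contributes nothing to $H$. Thus $\delta(H)\ge\delta$ and $\Pr[H,Y=1]\ge\alpha$. Also $\Pr[H,Y=-1]\ge\Pr[H]/2\ge\alpha$. So $H$ is $\alpha$-strong.

**Part (ii).** Suppose that $\Pi_k(p-q)=0$ and $k\ge20$. We show that $k=O(K)$. After flipping $S$ or $Y$ if necessary, some $H=\{v\cdot x\ge t\}$ has $P(H)\ge\alpha$ and $Q(H)\le e^{-\delta}P(H)$. In particular $P(H)-Q(H)\ge\alpha/2$.

If $\delta\le10$, Lemma 3.2 gives $\alpha/2\le\mathbb E[(p-q)(1_H-f_-(v\cdot x))]=O(k^{-1/2})$, as required. So let $\delta>10$, and put
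$$m=\lfloor k/6\rfloor,\quad L=30\sqrt m,\quad r=\min(\delta/10,m),\quad W=\frac{rL}m,\quad a=\frac L{mr}.$$
Then $a\le W\le L$ and $e^{-m}\le a$. It suffices to prove $\alpha\le14a$, because this reads $\sqrt m\min(\delta/10,m)\le420/\alpha$, which gives $m=O(K)$.

Since $\mathbb E[p-q]=0$, both $H$ and its complement have mass at least $\alpha/2$. If $|t|>L/2$, this already gives $\alpha\le2e^{-m}\le2a$. So assume $|t|\le L/2$. Define the polynomials
$$\zeta(z)=1+\frac{z(W-z)}{L^2},\qquad D(z)=\frac{1-T_m(\zeta(z))}{m^2(1-\zeta(z))},\qquad f(z)=\frac1a\int_{-L}^zD^3 .$$
Then $\deg f\le6m\le k$.

If $z\in[-L,L]$ lies at distance $d>0$ from $[0,W]$, then $\zeta\in[-1,1)$ and $1-\zeta\ge dW/L^2$. So $0\le D(z)\le\min(1,2a/d)$. If $z\in[0,W]$, then $\zeta=\cosh\vartheta$ with $0\le\vartheta\le r/m$, and
$$D(z)=\left(\frac{\sinh(m\vartheta/2)}{m\sinh(\vartheta/2)}\right)^2\in[1,e^r].$$
Integrating these bounds gives
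$$f\ge1\text{ on }[a,L],\qquad0\le f\le6+r^2e^{3r}\le e^{5r}\text{ on }[-L,L],\qquad\int_{-L}^0f\le6a .$$

Now set $z=v\cdot x-t$. The event $|z|>L$ has probability at most $e^{-m}$, and on it $|z|\le2|v\cdot x|$. By (F2),
$$\mathbb E\big[|f(z)|1\{|z|>L\}\big]\le e^{5m}\,\mathbb E(4|X|/L)^{6m}\le e^{5m}\big(4\sqrt{6m}/L\big)^{6m}\le e^{-m}.$$
Since $\varphi\le1/2$, it follows that
$$P(H)-a-2e^{-m}\le\mathbb E[pf(z)]=\mathbb E[qf(z)]\le3a+e^{5r}Q(H)+e^{-m}.$$
Finally $e^{5r}Q(H)\le P(H)/2$, so $\alpha\le P(H)\le14a$. ∎
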